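\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Maximum Principle for Partially Observed Mean-Field Forward-Backward Systems with Bounded Observation Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
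\maketitle

\begin{abstract}
We give a short proof of the necessary and sufficient maximum principles of Meng, Shi and Tang for a mean-field forward-backward system with correlated observation noise and a convex control domain. One application of It\^o's formula, under the probability of the competing control, gives the difference of the costs. The Girsanov density is not treated as a state: it needs no variational equation, no duality relation and no Lipschitz estimate. We correct misprints in the original statements and make two tacit hypotheses explicit. The observation drift $h$ is bounded and its product $\sigma_2h$ with the correlation coefficient is Lipschitz. In the sufficient condition, where as in the original $h$ is free of state and control and the terminal map is affine, convexity includes the mean-field variables. Examples show that these hypotheses cannot be omitted.
\end{abstract}

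\section{Introduction}

A stochastic equation is of mean-field type if its coefficients involve the law of its solution. Such equations were introduced by Kac \cite{Kac} and McKean \cite{McK} as limits of large particle systems. For their optimal control under full observation, maximum principles were obtained in \cite{AD,BDL}, among other works.

When the state is seen only through a noisy signal, one usually works under a reference probability for which the signal is a Brownian motion. Each control $u$ then has its own probability $\PP^u$, with a Girsanov density $\rho^u$. Maximum principles in this setting are due to Bensoussan \cite{Ben} and Tang \cite{Tang} for diffusions, and to Wang, Wu and Xiong \cite{WWX} for forward-backward stochastic differential equations (FBSDEs) with correlated noises. Meng, Shi and Tang \cite{MST} treated FBSDEs that depend on the means of the state and the control. Nie and Yan \cite{NY} later allowed dependence on their joint law, which we do not consider. The proofs known to us regard $\rho^u$ as one more state, and they are of two kinds. The first differentiates the states and the density with respect to the control and then removes the derivatives by duality; see \cite{Tang,WWX,BLM} and, for recent related models, \cite{QYCZ,XY}. The second, used in \cite{TM,MST0,MST} and related to the variational formula of Mou and Yong \cite{MY}, applies duality to finite differences. In \cite{MST}, which is the closest work, the increments of the forward state, the backward state and the density are each paired with an adjoint process. Five cross terms are left over, and they are estimated by Lipschitz bounds for all three increments.

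The contribution of this paper is a proof of the results of \cite{MST} in which the density is only a weight. Let $\bar u$ be the reference control. The process $r$ that serves in \cite{MST} as the adjoint of the density is the cost-to-go of $\bar u$. We add to it a first-order correction,
\[
V=r+\la p,x^u-\bar x\ra+\la k,y^u-\bar y\ra ,
\]
and compute the drift of $V$ under $\PP^u$, not under $\PP^{\bar u}$. The change of Brownian motion produces the whole observation term of the Hamiltonian, including its shifted multiplier $R_2-\bar\sigma_2^\top p-\bar z_2^\top k$, and leaves one cross term. The cost difference becomes the $\PP^u$-mean of a quantity that is already of first order. So, besides moment bounds, we need only $\rho^u(T)\to\rho^{\bar u}(T)$, with no rate. The equation for $\rho^u-\rho^{\bar u}$, its estimate and its duality relation all disappear, and we do not need the fourth-moment Lipschitz estimate of \cite{MST} for the backward state. Apart from standard stochastic calculus, we quote only the classical theory of Lipschitz equations without mean-field terms.

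The ingredients have a history. A verification function that is affine in the state is a classical device; see Krotov \cite{Kro}. Evaluating the cost-to-go of one control under the law of another underlies the martingale method of Davis and Varaiya \cite{DV}, the performance difference lemma \cite{KL,ZTY} and the exact increment formulas of \cite{CPSA}. The Hamiltonian, the adjoint system and the plan of deducing both principles from one identity are those of \cite{MST}. What we add is the combination of the first two ideas in this problem.

We keep the random coefficients, the growth conditions and the admissible controls of \cite{MST}. However, its statements do not hold exactly as printed. They contain misprints, and the convexity hypothesis must include the mean-field variables. Also, \cite{MST} applies Lipschitz theory to equations that are Lipschitz only if $h$ is bounded and $\sigma_2h$ has bounded derivatives. We state this as Assumption \ref{a3}. It is weaker than the boundedness of both $h$ and $\sigma_2$ assumed in the companion paper \cite{MST0}, and it holds automatically in the sufficient condition. Remarks \ref{r1} and \ref{r2} justify these changes.

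Section 2 sets up the problem and proves the basic estimates. Section 3 contains the cost identity and the variation formula. The two maximum principles follow in Section 4.

\section{Formulation of the Problem}

Let $W$ and $Y$ be independent real Brownian motions on $(\Omega,\mathscr F,\PP)$, over a finite interval $[0,T]$. Let $(\mathscr F_t)$ and $(\mathscr F^Y_t)$ be the augmented filtrations of $(W,Y)$ and of $Y$, with $\mathscr F=\mathscr F_T$. The expectation $\E$ and all norms refer to $\PP$, and $\|\cdot\|_\beta$ is the norm of $L^\beta(\Omega)$. We write $S^\beta$ for the continuous adapted processes, and $M^\beta$ for the predictable processes, with finite norms
\[
\|\xi\|_{S^\beta}=\Big\|\sup_{t\le T}|\xi(t)|\Big\|_\beta,\qquad
\|\xi\|_{M^\beta}=\Big\|\Big(\int_0^T|\xi(t)|^2dt\Big)^{1/2}\Big\|_\beta .
\]
The constant $K$ may change from line to line. The time variable is usually omitted.

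\begin{definition}
Let $U\subset\R^d$ be nonempty and convex. The set $\cA$ of admissible controls consists of the $U$-valued $(\mathscr F^Y_t)$-predictable processes in $M^4$.
\end{definition}

Put $\Theta=(x,y,z_1,z_2)\in\R^n\times(\R^m)^3$ and $\theta=(\Theta,u)$. A primed variable marks the place of a mean. The coefficients $b,\sigma_1,\sigma_2,h$ are functions of $(t,\omega,x,u,x',u')$, while $f,l$ are functions of $(t,\omega,\theta,\theta')$ and $\phi,\Phi$ are functions of $(\omega,x,x')$. They are predictable, or $\mathscr F_T$-measurable in the case of $\phi,\Phi$. The function $\gamma$ of $y$ is deterministic, and $h,l,\Phi,\gamma$ are real-valued. A superscript $u$ means evaluation along the control $u$ and its state, as in
\[
f^u(t)=f\big(t,\theta^u(t),\E[\theta^u(t)]\big),\qquad \phi^u=\phi\big(x^u(T),\E[x^u(T)]\big).
\]
The state and the observation $Y$ satisfy
\begin{equation}\label{state}
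\left\{
\begin{aligned}
dx^u&=b^u\,dt+\sigma_1^u\,dW+\sigma_2^u\,dW^u, & x^u(0)&=x_0,\\
dy^u&=f^u\,dt+z_1^u\,dW+z_2^u\,dW^u, & y^u(T)&=\phi^u,\\
dY&=h^u\,dt+dW^u, & W^u(0)&=0.
\end{aligned}\right.
\end{equation}
The last line defines $W^u$. In terms of $(W,Y)$, the two drifts are $b^u-\sigma_2^uh^u$ and $f^u-z_2^uh^u$. The bounds below are uniform in $(t,\omega)$.

\begin{ass}\label{a1}
The maps $b,\sigma_1,\sigma_2,h,f,\phi$ are $C^1$ in the primed and unprimed variables, with bounded derivatives. At a fixed argument, the first five belong to $M^4$ and $\phi$ belongs to $L^4$.
\end{ass}

\begin{ass}\label{a2}
The maps $l,\Phi,\gamma$ are $C^1$ and grow at most quadratically, and their derivatives grow at most linearly.
\end{ass}

\begin{ass}\label{a3}
The map $h$ and the derivatives of $\sigma_2h$ are bounded.
\end{ass}

One lemma will give existence and estimates for both the state and the adjoint equations.

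\begin{lemma}\label{lip}
Let $\beta\ge2$ and $\eta\in L^\beta$. Let $F_i(t,\omega,v,\nu)$, $i=0,1,2$, be predictable, $C$-Lipschitz in $v$ and $\eta(\omega)$-Lipschitz in $\nu$. Let $\mu$ be a predictable matrix process with $|\mu|\le\eta$, and put $F_i[\xi](t)=F_i(t,\xi(t),\E[\mu(t)\xi(t)])$. Provided the right side of the stated bound is finite, the following hold with $K=K(\beta,T,C,\|\eta\|_\beta)$.

{\rm(a)} The equation $d\xi=F_0[\xi]dt+F_1[\xi]dW+F_2[\xi]dY$, $\xi(0)=\zeta$, has a unique solution in $S^\beta$, and
\[
\|\xi\|_{S^\beta}\le K\Big(\|\zeta\|_\beta+\Big\|\int_0^T|F_0[0]|dt\Big\|_\beta+\|(F_1[0],F_2[0])\|_{M^\beta}\Big).
\]

{\rm(b)} The equation $dy=F_0[\xi]dt+z_1dW+z_2dY$, $y(T)=\zeta$, has a unique solution $\xi=(y,z_1,z_2)$ in $S^\beta\times M^\beta\times M^\beta$, and
\[
\|y\|_{S^\beta}+\|(z_1,z_2)\|_{M^\beta}\le K\Big(\|\zeta\|_\beta+\Big\|\int_0^T|F_0[0]|dt\Big\|_\beta\Big).
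\]
\end{lemma}

\begin{proof}
If the $F_i$ do not depend on $\nu$, both statements are classical, on any subinterval and with random initial or terminal value; see \cite[Chapters 3 and 4]{Zhang} and \cite{BDHPS}. In general, take an interval $I$ of length $\tau$ and replace the mean by a deterministic $\nu\in L^2(I)$. Call the solution $\xi^\nu$, and put $\Gamma(\nu)=\E[\mu\xi^\nu]$. The classical bound, applied to $\xi^\nu-\xi^{\tilde\nu}$, gives
\[
\|\Gamma(\nu)-\Gamma(\tilde\nu)\|_{L^2(I)}\le\|\eta\|_2\|\xi^\nu-\xi^{\tilde\nu}\|_{M^2}\le K\sqrt\tau\,\|\nu-\tilde\nu\|_{L^2(I)} .
\]
Here we used $\|\cdot\|_{M^2}\le\sqrt\tau\|\cdot\|_{S^2}$ in case (a), and $\|\cdot\|_{L^1(I)}\le\sqrt\tau\|\cdot\|_{L^2(I)}$ in case (b). If $K\sqrt\tau\le1/2$, then $\Gamma$ has a unique fixed point $\nu$, and $\|\nu\|_{L^2(I)}\le2\|\Gamma(0)\|_{L^2(I)}$. The classical bounds for $\xi^0$ and then for $\xi^\nu$ prove the claim on $I$. Finitely many such intervals cover $[0,T]$.
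\end{proof}

Fix $\bar u\in\cA$. A bar denotes evaluation along $\bar u$, and $\delta g=g^u-\bar g$ for any quantity $g$; in particular $\delta u=u-\bar u$. Constants may depend on $\bar u$, but not on $u$. Put
\[
\eps=\|\delta u\|_{M^4},\qquad \Delta_0=|(\delta x,\delta u)|+\E|(\delta x,\delta u)|,\qquad \Delta=|\delta\theta|+\E|\delta\theta| .
\]

\begin{lemma}\label{est}
Under Assumptions \ref{a1} and \ref{a3}, for each $u\in\cA$ the system \eqref{state} has a unique solution with $x^u,y^u\in S^4$ and $z_1^u,z_2^u\in M^4$. Moreover,
\begin{equation}\label{stab}
\|\Delta\|_{M^4}\le K(1+\eps),\qquad
\|\delta x\|_{S^4}+\|\Delta_0\|_{M^4}+\|\delta y\|_{S^2}+\|\Delta\|_{M^2}\le K\eps .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lip} with $\beta=4$, first to $x^u$ and then to $(y^u,z_1^u,z_2^u)$. This gives the solution and the first bound. The differences solve equations of the same form. For $\delta x$ we have $|F_i[0]|\le K(|\delta u|+\E|\delta u|)$, so $\|\delta x\|_{S^4}+\|\Delta_0\|_{M^4}\le K\eps$. For $(\delta y,\delta z_1,\delta z_2)$ we have $\|\delta\phi\|_2\le K\eps$ and $|F_0[0]|\le K(1+|\bar z_2|)\Delta_0$. Since $\bar z_2\in M^4$, part (b) with $\beta=2$ gives the remaining bounds.
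\end{proof}

Define $\rho^u(t)=\exp\big(\int_0^th^u\,dY-\frac12\int_0^t|h^u|^2ds\big)$.

\begin{lemma}\label{dens}
Under Assumptions \ref{a1} and \ref{a3}, $\rho^u$ and $1/\rho^u$ are bounded in every $S^\beta$, $\beta<\infty$, uniformly in $u\in\cA$. Also $\|\delta\rho(T)\|_4\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
As $h$ is bounded, each real power of $\rho^u$ is an exponential martingale times a bounded factor. Doob's inequality gives the first claim. By \eqref{stab}, $\delta h\to0$ in $M^2$. So $\rho^u(T)\to\bar\rho(T)$ in probability, and hence in $L^4$ by the first claim.
\end{proof}

By Girsanov's theorem, $(W,W^u)$ is a Brownian motion under $d\PP^u=\rho^u(T)d\PP$. Write $\E^u$ for the corresponding expectation. Since $\rho^u(T)\in L^4$, every element of $L^{4/3}$ is $\PP^u$-integrable. In particular the cost
\[
J(u)=\E^u\Big[\int_0^Tl^u\,dt+\Phi^u+\gamma(y^u(0))\Big]
\]
is finite. As in \cite{MST}, the means inside the coefficients are taken under $\PP$.

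\begin{pro}\label{prob}
Minimize $J$ over $\cA$.
\end{pro}

\section{A Variation Formula for the Cost Functional}

We use the adjoint process $(r,R_1,R_2,k,p,q_1,q_2)$ of \cite{MST}. Define the Hamiltonian and its terminal counterpart by
\begin{align*}
\cH(t,\theta,\theta')&=l+\la p,b\ra+\la q_1,\sigma_1\ra+\la q_2,\sigma_2\ra+\la k,f\ra
+\big(R_2-\la p,\bar\sigma_2\ra-\la k,\bar z_2\ra\big)h,\\
\cG(x,x')&=\Phi-\la k(T),\phi\ra .
\end{align*}
The adjoint process, $\bar\sigma_2$ and $\bar z_2$ stay fixed when the arguments vary. For $g=\cH$ or $\cG$ and an unprimed variable $a$, put
\[
D_ag=\bar g_a+\bar\rho^{\,-1}\,\E^{\bar u}[\bar g_{a'}],
\]
where $\bar\rho$ is taken at time $t$ for $\cH$ and at time $T$ for $\cG$. The adjoint equation is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dr&=-\bar l\,dt+R_1\,dW+R_2\,dW^{\bar u}, & r(T)&=\bar\Phi,\\
dk&=-D_y\cH\,dt-D_{z_1}\cH\,dW-D_{z_2}\cH\,dW^{\bar u}, & k(0)&=-\gamma_y(\bar y(0)),\\
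dp&=-D_x\cH\,dt+q_1\,dW+q_2\,dW^{\bar u}, & p(T)&=D_x\cG .
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{adjlem}
Under Assumptions \ref{a1}--\ref{a3}, equation \eqref{adj} has a unique solution with $k\in S^4$, $r,p\in S^2$ and $R_i,q_i\in M^2$. The processes $\bar\cH_a$, $\bar\cH_{a'}$ and $D_a\cH$ lie in $M^4$ for $a=y,z_1,z_2$, and in $M^2$ for $a=x,u$.
\end{lemma}

\begin{proof}
Substitute $dW^{\bar u}=dY-\bar h\,dt$. By Lemma \ref{dens}, $\eta=K\sup_t(\bar\rho+1/\bar\rho)$ has all moments, and the map $\xi\mapsto\bar\rho^{\,-1}\E[\bar\rho\,\xi]$ sends $M^2$ into $M^4$. Now solve the three linear equations in the order written, by Lemma \ref{lip} with $\beta=2,4,2$. The data $\int_0^T|\bar l|dt$ and $\bar\Phi$ of the first are in $L^2$. The second involves only $k$, and its free terms come from derivatives of $l$, which are in $M^4$. In the third, $D_x\cG\in L^2$, and the free term is in $M^2$ because $R_2$ and $\la k,\bar z_2\ra$ are. Its coefficients meet the hypotheses because $\sigma_2\nabla h=\nabla(\sigma_2h)-h\nabla\sigma_2$ is bounded. The same observations give the last assertion.
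\end{proof}

Denote the first-order Taylor remainders by
\begin{align*}
\cE_\cH&=\delta\cH-\la\bar\cH_\theta,\delta\theta\ra-\la\bar\cH_{\theta'},\E[\delta\theta]\ra,\\
\cE_\cG&=\delta\cG-\la\bar\cG_x,\delta x(T)\ra-\la\bar\cG_{x'},\E[\delta x(T)]\ra,\\
\cE_\gamma&=\gamma(y^u(0))-\gamma(\bar y(0))-\la\gamma_y(\bar y(0)),\delta y(0)\ra .
\end{align*}
The only cross term is $c=\delta h\,\big(\la q_2,\delta x\ra-\la D_{z_2}\cH,\delta y\ra\big)$. The derivative of $J$ will be
\[
L(v)=\E^{\bar u}\int_0^T\la D_u\cH,v\ra\,dt=\E\int_0^T\big\la\bar\rho\,\bar\cH_u+\E^{\bar u}[\bar\cH_{u'}],\,v\big\ra\,dt .
\]

\begin{lemma}\label{key}
Under Assumptions \ref{a1}--\ref{a3}, for every $u\in\cA$,
\begin{equation}\label{id}
J(u)-J(\bar u)=\E^u[\Xi]\qquad\text{and}\qquad \E^{\bar u}[\Xi]=L(\delta u)+\E^{\bar u}[Z],
\end{equation}
where
\begin{align*}
\Xi&=\int_0^T\big(\delta\cH-\la D_\Theta\cH,\delta\Theta\ra+c\big)dt+\delta\cG-\la D_x\cG,\delta x(T)\ra+\cE_\gamma,\\
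Z&=\int_0^T(\cE_\cH+c)\,dt+\cE_\cG+\cE_\gamma .
\end{align*}
\end{lemma}

\begin{proof}
Since $dW^{\bar u}=dW^u+\delta h\,dt$, equations \eqref{state} and \eqref{adj} give
\begin{align*}
dr&=(-\bar l+R_2\,\delta h)\,dt+R_1\,dW+R_2\,dW^u,\\
d\,\delta x&=(\delta b-\bar\sigma_2\,\delta h)\,dt+\delta\sigma_1\,dW+\delta\sigma_2\,dW^u,\\
d\,\delta y&=(\delta f-\bar z_2\,\delta h)\,dt+\delta z_1\,dW+\delta z_2\,dW^u,\\
dp&=(-D_x\cH+q_2\,\delta h)\,dt+q_1\,dW+q_2\,dW^u,\\
dk&=(-D_y\cH-D_{z_2}\cH\,\delta h)\,dt-D_{z_1}\cH\,dW-D_{z_2}\cH\,dW^u .
\end{align*}
Apply It\^o's formula to $V=r+\la p,\delta x\ra+\la k,\delta y\ra$. The $\delta h$-terms of the first three lines form the last term of $\delta\cH$, and those of the other two form $c$. Hence
\[
dV=\big(-l^u+\delta\cH-\la D_\Theta\cH,\delta\Theta\ra+c\big)dt+dN,
\]
where $N$ is the stochastic integral against $(W,W^u)$ of
\[
R_i+\la q_i,\delta x\ra+\la p,\delta\sigma_i\ra+\la k,\delta z_i\ra-\la D_{z_i}\cH,\delta y\ra,\qquad i=1,2 .
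\]
These integrands are in $M^{4/3}$, by Lemmas \ref{est} and \ref{adjlem} and H\"older's inequality. So the square root of the quadratic variation of $N$ is $\PP^u$-integrable, and $\E^u[N(T)]=0$. The boundary conditions give
\[
V(0)=r(0)-\la\gamma_y(\bar y(0)),\delta y(0)\ra,\qquad V(T)=\Phi^u-\delta\cG+\la D_x\cG,\delta x(T)\ra .
\]
Integrating $dV$, we obtain
\[
\int_0^Tl^u\,dt+\Phi^u+\gamma(y^u(0))=r(0)+\gamma(\bar y(0))+\Xi+N(T).
\]
Take $\E^u$. The constant $r(0)+\gamma(\bar y(0))$ equals $J(\bar u)$, because $\Xi=0$ when $u=\bar u$. This proves the first identity.

For the second, note that $\E^{\bar u}[\delta\theta/\bar\rho]=\E[\delta\theta]$. Therefore $\delta\cH-\la D_\Theta\cH,\delta\Theta\ra-\la D_u\cH,\delta u\ra$ has the same $\PP^{\bar u}$-mean as $\cE_\cH$. In the same way, $\delta\cG-\la D_x\cG,\delta x(T)\ra$ has the same $\PP^{\bar u}$-mean as $\cE_\cG$.
\end{proof}

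\begin{theorem}\label{var}
Under Assumptions \ref{a1}--\ref{a3},
\[
J(u)-J(\bar u)=L(u-\bar u)+o(\eps)\qquad\text{as }\eps=\|u-\bar u\|_{M^4}\to0,\quad u\in\cA .
\]
In particular, for every $u\in\cA$,
\begin{equation}\label{gateaux}
\lim_{s\downarrow0}\frac{J(\bar u+s(u-\bar u))-J(\bar u)}{s}=L(u-\bar u).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{id}, $J(u)-J(\bar u)-L(\delta u)=\E[\delta\rho(T)\,\Xi]+\E[\bar\rho(T)Z]$. It suffices to show that
\begin{equation}\label{two}
\|\Xi\|_{4/3}+\|Z\|_{4/3}=O(\eps),\qquad \|Z\|_1=o(\eps).
\end{equation}
Indeed, Lemma \ref{dens} then gives $\E[\delta\rho(T)\,\Xi]=o(\eps)$ and $(\E[\bar\rho(T)Z])^2\le\|Z\|_1\,\E[\bar\rho(T)^2|Z|]=o(\eps^2)$.

The increments $\delta b$, $\delta\sigma_i$, $\delta h$ and $\bar\sigma_2\delta h=\delta(\sigma_2h)-h^u\delta\sigma_2$ are bounded by $K\Delta_0$. Also $|\delta h|\le K$, $|\delta f|\le K\Delta$ and $|\delta l|\le K(1+|\bar\theta|+\E|\bar\theta|+\Delta)\Delta$. By Lemma \ref{adjlem}, each term of the integrands in $\Xi$ and $Z$ is therefore bounded by
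\begin{equation}\label{dom}
A\Delta_0+(B+K\Delta)\Delta,
\end{equation}
with nonnegative $A\in M^2$ and $B\in M^4$ that do not depend on $u$. By \eqref{stab}, the time integral of \eqref{dom} has $L^{4/3}$-norm at most
\[
\|A\|_{M^2}\|\Delta_0\|_{M^4}+\|B+K\Delta\|_{M^4}\|\Delta\|_{M^2}=O(\eps).
\]

Next put $w=|\cE_\cH+c|/\Delta$, with $0/0=0$. At almost every $(t,\omega)$ we have $w\to0$ whenever $\Delta\to0$, because $\cH$ is differentiable and $c=O(\Delta^2)$. Since $\Delta\to0$ in $M^2$, it follows that $w\to0$ in $dt\otimes d\PP$-measure. As $w\le A+B+K\Delta$, dominated convergence gives
\[
\|w\|_{M^2}\le\|\min(w,A+B)\|_{M^2}+K\|\Delta\|_{M^2}\to0 .
\]
Thus $\E\int_0^T|\cE_\cH+c|\,dt\le\|w\|_{M^2}\|\Delta\|_{M^2}=o(\eps)$.

The terms containing $\cG$ are bounded by $(A_T+K\Delta_T)\Delta_T$, where $A_T\in L^2$ is fixed and $\Delta_T=|\delta x(T)|+\E|\delta x(T)|$ is $O(\eps)$ in $L^4$. So they are $O(\eps)$ in $L^{4/3}$, and the preceding argument with $w=|\cE_\cG|/\Delta_T$ gives $\|\cE_\cG\|_1=o(\eps)$. Finally, $\cE_\gamma$ is deterministic, and it is $o(\eps)$ because $|\delta y(0)|\le K\eps$. This proves \eqref{two}.
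\end{proof}

\section{Main Results}

The next two theorems are Theorems 4.1 and 4.2 of \cite{MST}, with the corrections explained in Remarks \ref{r1} and \ref{r2}. Conditional expectations given $\mathscr F^Y_t$ are taken in $(\mathscr F_t^Y)$-predictable versions.

\begin{theorem}[Necessary maximum principle]\label{nec}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\bar u$ be optimal for Problem \ref{prob}. Then, for almost every $(t,\omega)$,
\begin{equation}\label{mp}
\Big\la\E\big[\bar\rho(t)\bar\cH_u(t)\,\big|\,\mathscr F^Y_t\big]+\E^{\bar u}\big[\bar\cH_{u'}(t)\big],\ v-\bar u(t)\Big\ra\ge0\qquad\text{for all }v\in U .
\end{equation}
\end{theorem}

\begin{proof}
Fix $v\in U$ and let $g(t)$ be the left side of \eqref{mp}. The control $u$ that equals $v$ on $\{g<0\}$ and $\bar u$ elsewhere is admissible. By optimality, \eqref{gateaux} and conditioning on $\mathscr F^Y_t$,
\[
0\le L(u-\bar u)=\E\int_0^Tg\,\mathbf 1_{\{g<0\}}\,dt .
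\]
Hence $g\ge0$ almost everywhere. Now let $v$ run through a countable dense subset of $U$.
\end{proof}

For the converse, suppose as in \cite{MST} that $h=h(t,\omega)$ is bounded and has no other arguments. Then Assumption \ref{a3} follows from Assumption \ref{a1}, and all the $\PP^u$ equal one probability $\mathbb Q$.

\begin{theorem}[Sufficient maximum principle]\label{suf}
Let Assumptions \ref{a1} and \ref{a2} hold, with $h=h(t,\omega)$ bounded and $\phi$ affine in $(x,x')$. Let $\bar u\in\cA$, and suppose that for almost every $(t,\omega)$:
\begin{enumerate}
\item[\rm(i)] $\Phi$ is convex in $(x,x')$, and $\gamma$ is convex;
\item[\rm(ii)] $\cH$ is convex in $(\theta,\theta')$;
\item[\rm(iii)] the pair $(\bar u(t),\E[\bar u(t)])$ minimizes over $U\times U$ the continuous version of
\[
(v,v')\longmapsto\E^{\mathbb Q}\big[\cH(t,\bar\Theta(t),v,\E[\bar\Theta(t)],v')\,\big|\,\mathscr F^Y_t\big].
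\]
\end{enumerate}
Then $\bar u$ is optimal for Problem \ref{prob}. The same holds with \eqref{mp} in place of {\rm(iii)}.
\end{theorem}

\begin{proof}
Let $u\in\cA$. Here $c=0$, and the three Taylor remainders are nonnegative by convexity, so $Z\ge0$. Since $\PP^u=\PP^{\bar u}$, \eqref{id} gives $J(u)-J(\bar u)\ge L(\delta u)$.

Under \eqref{mp}, conditioning on $\mathscr F_t^Y$ shows that $L(\delta u)\ge0$. Under (iii), put $u_s=\bar u+s\,\delta u$ for $0<s\le1$. The pair $(u_s(t),\E[u_s(t)])$ is $\mathscr F^Y_t$-measurable and lies in $U\times U$, so
\[
\frac1s\,\E^{\mathbb Q}\int_0^T\big(\cH(t,\bar\Theta,u_s,\E[\bar\Theta],\E[u_s])-\bar\cH\big)\,dt\ge0 .
\]
The difference quotients are dominated by \eqref{dom}. Letting $s\downarrow0$ gives $L(\delta u)\ge0$ again.
\end{proof}

The remaining remarks are not used in the proofs. In the examples all variables are scalar, $x_0=0$, and coefficients that are not mentioned are zero.

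\begin{remark}[Corrections to the statements]\label{r1}
In \cite{MST}, the second term of \eqref{mp} is printed with $\bar\cH_u$ in place of $\bar\cH_{u'}$. That version fails for $U=\R$ and $l=u-u'$: every control is optimal, but the inequality reads $2(v-\bar u(t))\ge0$. The terminal values of $r$ and $p$ are also misprinted where the adjoint equation is first displayed. Those in \eqref{adj} are the ones used in the proof of \cite[Lemma 3.1]{MST}.

The convexity conditions in \cite[Theorem 4.2]{MST} name only the unprimed variables, but the proof there uses joint convexity. The weaker reading is false. For $U=\R$, $b=u$, $\Phi=\cos x'$ and $\bar u=0$ we have $\cH\equiv0$, yet $\bar u$ maximizes the nonconstant cost $J(u)=\cos\big(\E\int_0^Tu\,dt\big)$.
\end{remark}

\begin{remark}[Neither half of Assumption \ref{a3} can be omitted]\label{r2}
Both examples below satisfy the assumptions printed in \cite{MST}.

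(a) Let $d\lambda=\lambda^{-1}dt+dY$, $\lambda(0)=1$, be the three-dimensional Bessel process, and take $h=-1/\lambda(t)$. Recall that $1/\lambda$ is a strict local martingale bounded in $L^2$. We have $h\in M^4$, because
\[
\int_0^Th^2dt=2\log\lambda(T)+2\int_0^Th\,dY\in L^2 .
\]
Here $\sigma_2h=0$. But $\rho^u=1/\lambda$, so $\PP^u$ is not a probability for any control.

(b) Let $T=2$, $U=[0,1]$, $\kappa(t)=W(1)^4\mathbf 1_{\{t>1\}}$ and $X(t)=\int_0^t\kappa\,dY$. Take
\[
b=u,\qquad\sigma_2=\kappa(t),\qquad h=\sin(X(t)-x),\qquad\Phi=\arctan x' ,
\]
so that $h$ is bounded. The process $e=x^u-X$ solves $\dot e=u+\kappa\sin e$ with $e(0)=0$, and hence $e\ge0$. Thus $J(u)=\arctan\E[e(2)]\ge0$, and $\bar u=0$ is optimal. The last line of \eqref{adj} becomes
\[
dp=-\kappa p\,dt+q_1\,dW+q_2\,dY,\qquad p(2)=1 .
\]
On each event $\{|W(1)|\le j\}$ this is a Lipschitz equation on $[1,2]$. A square-integrable solution would therefore have $p(1)=\exp(W(1)^4)$, which is not integrable. So there is an optimal control with no square-integrable adjoint process.
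\end{remark}

\end{document}
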